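\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tol}{\texttt{Tol}}

\title{A Sharp Threshold for Nonconvergence of the Proximal Method with
Improvement Function on Quadratically Constrained Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sempere, de Oliveira and Royset proposed a proximal-type method for nonsmooth
and nonconvex constrained problems and established criticality of the cluster
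points of its bounded runs. We show that this cannot be improved to convergence
of the iterates, even for quadratic data. On an explicit problem in six
variables, the method has a circle of cluster points for all starting points in
a nonempty open set. The iterates are strictly feasible, every step passes the
descent test, and the subproblems are solved either exactly or by the method's
own bundle scheme without aggregation. For the sum-of-maxima model, we also
locate where such behavior begins. Let $\mu$ be the final prox-parameter,
$\lambda$ the inexactness parameter, and $\bar\mu$ the curvature by which the
model may underestimate the improvement function. If
$\bar\mu>2(\mu-\sqrt{\lambda\mu})$, some admissible run on a quadratic instance
fails to converge. Moreover, for every $\beta<2$, some run on a fixed polynomial
instance needs at least $\tol^{-\beta}$ iterations to produce a step of length at
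most $\tol$, for all small $\tol$. If $\bar\mu<2(\mu-\sqrt{\lambda\mu})$, every
bounded run on subanalytic data has finite length. At equality the length can be
infinite.
\end{abstract}

\section{Introduction}\label{sec:intro}

The improvement function merges the objective and the constraint of a problem
into one max-function and so avoids penalty parameters \cite{SS05}. Sempere, de
Oliveira and Royset \cite{SOR} build on it a proximal-type method for structured
nonsmooth and nonconvex problems. Their model of the improvement function may
underestimate it by a quadratic term with some modulus $\bar\mu$. The user need
not know $\bar\mu$, because the prox-parameter is raised whenever a descent test
fails. The analysis in \cite{SOR} concerns cluster points. Rates of convergence
and the role of the parameters are left there as directions for research.

For polynomial data one would expect the whole sequence to converge. The method
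is monotone, enforces a sufficient decrease, and eventually keeps its
prox-parameter fixed. Methods of this kind usually have finite length by the
Kurdyka--\L ojasiewicz argument \cite{ABS13}; see \cite{ASSS23} for a related
analysis of model-based methods. With nonconvex constraints, whole-sequence
convergence is proved in \cite{BP16} for the moving balls method and for SQP
schemes, and in \cite{YPL21} for a variant with line search. These results assume
a Mangasarian--Fromovitz-type qualification condition, which \cite{SOR} does not
need for criticality. Without such a condition, \cite{JG22,LM26} bound the effort
that related methods need to find approximate Fritz John points. Bounds of that
type do not decide whether the iterates converge.

Known counterexamples do not decide the question either. Those in \cite{BP22}
and \cite{Tao26} concern other methods, and their data are obtained by
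interpolation or extension along a prescribed infinite configuration. The
semialgebraic example in \cite{Kong26} relies on sampling noise. In Dai's
polynomial example for the BFGS method \cite{Dai13}, the steps do not vanish.

We show that the expectation is false. Consider the variables $z,t\in\R$ and
$u,v\in\R^2$, restricted to the box $[0,2]\times[-2,2]^5$, and the problem
\begin{equation}\label{eq:qcqp}
\left\{
\begin{array}{ll}
\min & z\\
\text{s.t.} & |t|\le z,\qquad 2\,|\det(u,v)-t/10|\le 80z^2,\\[2pt]
 & 200\,\big|\norm{u}^2-1\big|+5t^2+2tz\le 40z^2,\\[2pt]
 & 200\,\big|\norm{v}^2-1\big|+5t^2-2tz\le 40z^2 .
\end{array}\right.
\end{equation}
Write each constraint as two smooth inequalities. Following \cite[\S5]{SOR}, keep
the convex terms $200(\norm u^2-1)$ and $200(\norm v^2-1)$ in the model and
linearize the rest. Take $\tol=0$ and either choice of $(\kappa,\lambda,\mu^0)$
used in the experiments of \cite{SOR}. Then there is a nonempty open set of
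starting points from which $u$ and $v$ travel around the unit circle forever
(Corollary~\ref{cor:qcqp}).

The mechanism resembles the gait of an inchworm. At a strictly feasible point,
the descent test lets the slack of the constraint absorb the error of the model.
The method can thus overshoot in $t$ at every iteration without ever raising its
prox-parameter. The variable $t$ controls the signed angle between two ``feet''
$u$ and $v$. When $t$ decreases, the active branches of the model make $v$ costly
to move, and $u$ advances. When $t$ increases, the roles are exchanged.
Overshooting at curvature twice the prox-parameter is the classical instability
of gradient steps, and a drift caused by such oscillations is familiar from work
on the edge of stability \cite{ALP22}. Here the squared steps are summable, so a
drift of second order in the step would not suffice. Switching between branches
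gives a drift of first order.

Problem \eqref{eq:qcqp} belongs to a family that contains a counterexample for
every $\bar\mu>2(\mu-\sqrt{\lambda\mu})$, where $\mu$ is the prox-parameter and
$\lambda$ the inexactness parameter. This is our main result,
Theorem~\ref{thm:main}. The family also shows that the exponent $2$ in the
square-summability of the steps proved in \cite{SOR} cannot be lowered for
polynomial data. To show that the construction is optimal, we prove finite length
on subanalytic data below the threshold. We prove it as well when the iterates
stay infeasible or when a qualification condition holds.

Section~\ref{sec:pre} recalls the method. Section~\ref{sec:family} introduces the
examples, and Section~\ref{sec:nonconv} proves nonconvergence.
Section~\ref{sec:finite} contains the matching positive result.
Section~\ref{sec:cons} derives iteration counts and a safeguard, and
Section~\ref{sec:conc} states what remains open.

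\paragraph{Notation:}
Norms are Euclidean and $[s]_+=\max\{s,0\}$. We write $J$ for the rotation of
$\R^2$ by $\pi/2$, so that $\det(u,v)=\inner{Ju}{v}$. The signed angle from $u$
to $v$ is $\angle(u,v)\in(-\pi,\pi]$. The relation $a_k\asymp b_k$ means that
$a_k/b_k$ stays between two positive constants. The letter $C$ denotes a positive
constant that may change from line to line.

\section{Problem Statement and Prerequisites}\label{sec:pre}

We work with the class of problems in \cite[\S5]{SOR}:
\begin{equation}\label{pb}
\min_{x\in X}\ f(x):=\sum_{j}\max_{\ell\in F_j}\{f^1_{j\ell}(x)+f^2_{j\ell}(x)\}
\quad\text{s.t.}\quad
c(x):=\sum_{j}\max_{\ell\in C_j}\{c^1_{j\ell}(x)+c^2_{j\ell}(x)\}\le0 .
\end{equation}
Here $X\subseteq\R^n$ is nonempty, closed and convex, and all index sets are
finite. The components $f^1_{j\ell},c^1_{j\ell}:\R^n\to\R$ are convex, while
$f^2_{j\ell},c^2_{j\ell}:\R^n\to\R$ are weakly concave. Thus each component $g$
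of the second kind has a constant $\mu_g$ such that its Clarke subgradients
$\zeta$ at $x$ are characterized by
\begin{equation}\label{eq:wc}
g(y)\le g(x)+\inner{\zeta}{y-x}+\tfrac{\mu_g}{2}\norm{y-x}^2\quad\text{for all }y .
\end{equation}
It suffices to require \eqref{eq:wc} for $\norm{y-x}\le1$. An \emph{instance}
consists of $X$ and the components.

\paragraph{Improvement function and model.}
Given $\rho\ge0$, set
\[
H(y;x)=\max\{f(y)-\tau_f(x),\,c(y)\},\qquad \tau_f(x)=f(x)+\rho[c(x)]_+ .
\]
Let $\Xi(x)$ be the set of tuples $\xi$ that contain one Clarke subgradient at
$x$ for each weakly concave component. Replacing these components by the
corresponding linearizations turns $f$ and $c$ into convex functions
$\hat f(\cdot;x,\xi)$ and $\hat c(\cdot;x,\xi)$. For a nonempty finite set
$A(x)\subseteq\Xi(x)$, the model is
\[
\M(y;x)=\min_{\xi\in A(x)}\M_\xi(y;x),\qquad
\M_\xi(y;x)=\max\{\hat f(y;x,\xi)-\tau_f(x),\,\hat c(y;x,\xi)\}.
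\]
Note that $\M_\xi(x;x)=H(x;x)=[c(x)]_+$. We say that the model \emph{has modulus}
$\bar\mu\ge0$ if
\begin{equation}\label{eq:modulus}
H(y;x)\le\M(y;x)+\tfrac{\bar\mu}{2}\norm{y-x}^2\quad\text{for all }x,y\in X .
\end{equation}
This is Assumption 1(b) of \cite{SOR}. By \eqref{eq:wc}, some modulus always
exists.

\paragraph{The algorithm.}
Algorithm 1 of \cite{SOR} takes $x^0\in X$ and parameters
$0\le\lambda<\kappa<1$ and $\mu^0\ge\kappa$. Iteration $k$ is as follows.
\begin{enumerate}[itemsep=2pt]
\item Find $y^k\in X$ such that
\begin{equation}\label{eq:sub}
\M(y^k;x^k)+\tfrac{\mu^k}{2}\norm{y^k-x^k}^2\le
\min_{y\in X}\big\{\M(y;x^k)+\tfrac{\mu^k}{2}\norm{y-x^k}^2\big\}
+\tfrac{\lambda}{2}\norm{y^k-x^k}^2 .
\end{equation}
Stop if $\norm{y^k-x^k}\le\tol$.
\item Take a \emph{serious step}, $x^{k+1}=y^k$ and $\mu^{k+1}=\mu^k$, if
\begin{equation}\label{eq:test}
H(y^k;x^k)\le H(x^k;x^k)-\tfrac{\kappa-\lambda}{2}\norm{y^k-x^k}^2 .
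\end{equation}
Otherwise take a \emph{null step}: $x^{k+1}=x^k$ and $\mu^{k+1}>\mu^k+\delta$,
where $\delta>0$ is fixed.
\end{enumerate}
A \emph{run} is an infinite sequence generated in this way with $\tol=0$. It is
\emph{exact} if every $y^k$ attains the minimum in \eqref{eq:sub}. Its
\emph{length} is $\sum_k\norm{x^{k+1}-x^k}$. We use two facts from Claims 1 and 2
in the proof of \cite[Thm.~4.1]{SOR}. First, \eqref{eq:test} holds whenever
$\mu^k\ge\bar\mu+\kappa$, so a run has finitely many null steps and a \emph{final
prox-parameter} $\mu$. Second, $\sum_k\norm{y^k-x^k}^2<\infty$ for every bounded
run.

The inexactness in \eqref{eq:sub} allows the solver to lower the prox-parameter
in effect.

\begin{lemma}\label{lem:sigma}
Suppose that $\M(\cdot;x^k)$ is convex and
$\mu^k-\sqrt{\lambda\mu^k}\le\sigma\le\mu^k$. Then the minimizer $y^k$ of
$\M(\cdot;x^k)+\frac\sigma2\norm{\cdot-x^k}^2$ over $X$ satisfies \eqref{eq:sub}.
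\end{lemma}
\begin{proof}
The objective in \eqref{eq:sub} plus the indicator of $X$ is $\mu^k$-strongly
convex and has the subgradient $(\mu^k-\sigma)(y^k-x^k)$ at $y^k$. The optimality
gap of $y^k$ is therefore at most
$\frac{(\mu^k-\sigma)^2}{2\mu^k}\norm{y^k-x^k}^2\le\frac\lambda2\norm{y^k-x^k}^2$.
\end{proof}

\paragraph{Subanalytic data.}
An instance is \emph{subanalytic} if $X$ and the graphs of its components are.
This covers semialgebraic and real analytic components. The restrictions of the
data to balls are then definable in the o-minimal structure $\R_{\rm an}$. In
Section~\ref{sec:finite} we use three standard facts about this structure
\cite{vdD86,vdDM96}:
\begin{itemize}[itemsep=0pt]
\item sets given by first-order formulas in definable sets are definable;
\item a definable family of nonempty sets has a definable selection;
\item for small $s>0$, a definable function of $s$ is either identically zero or
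equal to $s^{i/N}g(s^{1/N})$, with integers $i$ and $N\ge1$, $g$ analytic at $0$,
and $g(0)\ne0$.
\end{itemize}
In particular, a definable function $\omega$ satisfies
$|\omega'(s)|\le C|\omega(s)|/s$ for small $s>0$. If it is bounded, then
$s\,\omega'(s)\to0$ as $s\downarrow0$.

\section{A Family of Polynomial Problems}\label{sec:family}

We begin with a planar problem. It displays the oscillation without the drift,
and it settles the question of length at the threshold itself.

\begin{prop}\label{prop:plane}
Let $\kappa,\lambda,\mu^0,\rho$ be given and $\sigma=\mu^0-\sqrt{\lambda\mu^0}$.
There is a quadratic instance on a triangle in $\R^2$, with modulus $2\sigma$, on
which some run has no null steps and infinite length.
\end{prop}
\begin{proof}
Let $a=\sigma+8$, $X=\{(z,t):|t|\le z\le1\}$, $f=z+\sigma t^2$ and
$c=\sigma t^2-az^2$. Treat $f$ and $c$ as weakly concave components. Their
Hessians are at most $2\sigma I$, so $2\sigma$ is a modulus.

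Let $x=(z,t)$ with $0<|t|=z\le1/(4a)$, so that $c(x)=-8z^2$. For
$y=(z',t')=x+d$, the function $\M(y;x)+\frac\sigma2\norm d^2$ equals a constant
plus
\[
\tfrac\sigma2(t'+t)^2+\tfrac\sigma2d_z^2+\max\{d_z,\,-8z^2-2az\,d_z\}.
\]
Minimizing over $|t'|\le z'$ turns the first term into $\frac\sigma2[-d_z]_+^2$.
The remaining convex function of $d_z$ has a kink at
$d_z=-8z^2/(1+2az)\in[-8z^2,-5z^2]$. Its subdifferential there is
$2\sigma d_z+[-2az,1]$, which contains $0$. The minimizer thus has this value of
$d_z$, with $\frac34z\le z'<z$ and $t'=-\operatorname{sign}(t)z'$. Moreover,
\[
H(y;x)\le\max\{d_z,-8z'^2\}\le-4z^2\le-\tfrac12\norm d^2 .
\]
By Lemma~\ref{lem:sigma}, iterating this map gives a run without null steps.
Along it $z_k\asymp1/k$ and $\norm{x^{k+1}-x^k}\ge z_k$.
\end{proof}

We now add the drift. Fix $0\le\lambda_0<\sigma$ and an integer $p\ge1$ that is
either $1$ or even. Choose $\varepsilon,\eta\in(0,\frac12]$ and $b,K,a>0$, and
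set
\[
\chi=\lambda_0+\sigma\varepsilon^2,\qquad L=K+p^2b,\qquad \Lambda=b/\varepsilon^2 .
\]
We require that
\begin{equation}\label{eq:par}
b>16\chi,\qquad \eta\big((1-\eta)K-b-2\sigma\big)>2\chi,\qquad a\ge3L+3 .
\end{equation}
For $x=(z,t,u,v)\in\R\times\R\times\R^2\times\R^2$, define
\[
\Gamma(x)=\det(u,v)-\varepsilon t,\qquad
q_\pm(x)=\tfrac K2t^2\pm b\,t z^p-az^{2p}-(p-1)b\,(z^2+t^2)^{p+1}.
\]
The last term only serves to make $q_\pm$ weakly concave on the whole space. Our
instance has $X=[0,2]\times[-2,2]^5$, $f(x)=z$, and
\begin{equation}\label{eq:family}
c(x)=\max\Big\{\pm t-z^p,\ \ \pm b\Gamma(x)-2az^{2p},\ \
q_+(x)\pm\Lambda(\norm u^2-1),\ \ q_-(x)\pm\Lambda(\norm v^2-1)\Big\}.
\end{equation}
Both signs are taken in each entry, so there are eight polynomials. The only
nonzero convex components of $c$ are the two terms $+\Lambda(\norm u^2-1)$ and
$+\Lambda(\norm v^2-1)$. All other terms belong to the weakly concave components.
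For $p=1$ the data have degree at most two. Every point of the circle
\[
S=\{(0,0,u,u):\norm u=1\}
\]
is a global minimizer.

\subsection{Modulus and Branches of the Model}

\begin{lemma}\label{lem:modulus}
Instance \eqref{eq:family} is of the form \eqref{pb}, and its model has modulus
$L$.
\end{lemma}
\begin{proof}
It suffices to show that each linearized component has Hessian at most $LI$ on
$\R^6$. The functions $-z^p$, $-z^{2p}$, $-\norm u^2$ and $-\norm v^2$ are
concave, and $\norm{\nabla^2(b\Gamma)}=b\le L$. Let $r^2=z^2+t^2$. In the
variables $(z,t)$, the Hessian of $tz^p$ has norm at most $p^2r^{p-1}$, and that
of $r^{2p+2}$ is at least $(2p+2)r^{2p}I$. In these variables, therefore,
\[
\nabla^2q_\pm\preceq\big(K+bp^2r^{p-1}-2b(p^2-1)r^{2p}\big)I .
\]
The coefficient is at most $L$ if $p=1$ or $r\le1$, and at most $K$ otherwise.
\end{proof}

The components are smooth, so $A(x)$ is a singleton and the model is convex. Let
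$x$ be feasible, $h=z^p$, and $y=x+d$ with $d=(d_z,d_t,d_u,d_v)$. Denote by
$\hat q_\pm$ and $\hat\Gamma$ the linearizations at $x$, and put
\[
R(u,e)=\big|\norm u^2-1+2\inner ue+\tfrac12\norm e^2\big| .
\]
The model is the maximum of nine smooth convex \emph{branches}, one for $f$ and
eight for $c$. Taking the maximum within each pair of signs gives
\begin{equation}\label{eq:model}
\M(y;x)=\max\left\{
\begin{array}{l}
d_z,\qquad |t+d_t|-h-pz^{p-1}d_z,\qquad b|\hat\Gamma(y)|-2ah^2-4apz^{2p-1}d_z,\\[3pt]
\hat q_+(y)+\frac\Lambda2\norm{d_u}^2+\Lambda R(u,d_u),\qquad
\hat q_-(y)+\frac\Lambda2\norm{d_v}^2+\Lambda R(v,d_v)
\end{array}\right\}.
\end{equation}
The next definition lets us treat exact and bundle solutions together.

\begin{definition}\label{def:step}
A point $y$ is a \emph{$(\sigma,\lambda_0)$-step from $x$} if it minimizes
$\check\M+\frac\sigma2\norm{\cdot-x}^2$ over $X$ and satisfies
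$\M(y;x)-\check\M(y)\le\frac{\lambda_0}{2}\norm{y-x}^2$. Here $\check\M$ is any
maximum of finitely many functions, each of which is a branch of $\M(\cdot;x)$ or
a linearization of a branch at some point.
\end{definition}

\begin{remark}\label{rem:bundle}
The exact minimizer is such a step, with $\check\M=\M(\cdot;x)$. For $\lambda>0$,
consider the inner solver of \cite[Appendix A, Algorithm 2]{SOR} with $\tol=0$.
Use the rule proposed there, which keeps the active cuts and adds a new one
without aggregation, and let the oracle return the gradient of a maximal branch.
By that appendix, the solver terminates finitely unless $x^k$ solves the
subproblem. Its exit test is then the inequality in Definition~\ref{def:step}, so
its output is a $(\mu^k,\lambda)$-step. We call a run obtained in this way a
\emph{bundle run}.
\end{remark}

\section{Nonconvergence Analysis}\label{sec:nonconv}

For small $\bar z\in(0,1)$, consider the open set
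\[
\Omega=\{x:\ 0<z<\bar z,\ \ c(x)<0,\ \ |t|>(1-\eta)z^p,\ \ \inner uv>0\}.
\]
It is nonempty. Indeed, take $z$ small, $t=(1-\eta/2)z^p$, and unit vectors with
$\det(u,v)=\varepsilon t$ and $\inner uv>0$. Then $q_\pm(x)<0$ because
$a>K/2+b$.

In this section $h=z^p$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $z\to0$.
They are uniform over $x\in\Omega$ and over all $(\sigma,\lambda_0)$-steps from
$x$. On $\Omega$ we have $|t|<h$, and hence
\begin{equation}\label{eq:q}
q_\pm(x)=O(h^2),\qquad \nabla q_\pm(x)=O(h),\qquad
\partial_zq_\pm(x)\le-(2a-b)phz^{p-1}<0 .
\end{equation}
Feasibility then shows that $\norm u^2-1$, $\norm v^2-1$ and $\Gamma(x)$ are
$O(h^2)$. It follows that $\Omega\subset X$ for small $\bar z$, and that
\begin{equation}\label{eq:angle}
\angle(u,v)=\varepsilon t+O(h^2),\qquad \norm{u-v}=O(h),\qquad \inner uv=1+O(h^2).
\end{equation}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:par}. There are $\bar z,\gamma,C>0$ such that the following
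holds for every $x\in\Omega$. The point $x$ does not minimize
$\M(\cdot;x)+\frac\sigma2\norm{\cdot-x}^2$ over $X$, and every
$(\sigma,\lambda_0)$-step $y=x+d$ from $x$ satisfies:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $-Ch^2\le d_z\le\M(y;x)\le-ah^2$ and $h\le\norm d\le\sqrt6\,h$;
\item $H(y;x)\le-\frac12\norm d^2$ and $y\in\Omega$;
\item $\angle(u,u+d_u)+\angle(v,v+d_v)\ge\gamma h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The isometry $(z,t,u,v)\mapsto(z,-t,v,u)$ preserves the instance, the set
$\Omega$, and all the assertions. We may thus assume that
$T:=t/h\in(1-\eta,1)$. We reduce $\bar z$ finitely many times without further
notice. Let $\Phi=\M(\cdot;x)+\frac\sigma2\norm{\cdot-x}^2$. Since
$\check\M\le\M(\cdot;x)$, Definition~\ref{def:step} gives
\begin{equation}\label{eq:gap}
\M(y;x)+\tfrac{\sigma-\lambda_0}{2}\norm d^2\le\min_X\Phi\le\Phi(x)=0 .
\end{equation}
If $e$ is a displacement with $e_z=O(h^2)$ and $e_t=O(h)$, direct expansion gives
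\begin{equation}\label{eq:qhat}
\hat q_\pm(x+e)=\big(KTT'\pm bT'-\tfrac K2T^2-a+o(1)\big)h^2,\qquad
T'=(t+e_t)/h .
\end{equation}

\textbf{Claim 1: $d=O(h)$ and $-Ch^2\le d_z\le\M(y;x)\le0$.}
By \eqref{eq:model} and \eqref{eq:q},
$\M(y;x)\ge\hat q_+(y)\ge-Ch^2-Ch\norm d$. Together with \eqref{eq:gap}, this
yields $d=O(h)$ and $-Ch^2\le\M(y;x)\le0$. Also $d_z\le\M(y;x)$ by
\eqref{eq:model}.

Suppose that $d_z<\check\M(y)$. The branch $d_z$ is affine and equals its own
linearizations. Hence every function that attains the maximum in $\check\M(y)$
comes from a branch of $c$. Each such function has a constant negative slope in
the $z$-direction, by \eqref{eq:model} and \eqref{eq:q}. The proximal term has
slope $\sigma d_z\le0$ in that direction. A small increase of the $z$-coordinate
of $y$ thus stays in $X$ and decreases $\check\M+\frac\sigma2\norm{\cdot-x}^2$, a
contradiction. Therefore
\[
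d_z\ge\check\M(y)\ge\M(y;x)-\tfrac{\lambda_0}2\norm d^2\ge-Ch^2 .
\]

\textbf{Claim 2: With $P=-\frac K2T^2-KT+b-a$, we have}
\begin{equation}\label{eq:upper}
\min_X\Phi\le\big(P+\tfrac\sigma2(1+T)^2+2\sigma\varepsilon^2+o(1)\big)h^2\le-ah^2 .
\end{equation}
We use a comparison point at which $t$ is reversed, $u$ has advanced, and $v$ has
hardly moved. Let $\omega_0=\varepsilon(1+T)h$, and define $e$ by
\begin{align*}
e_z&=-2ah^2, & e_t&=-t-h+2a(p+1)h^2,\\
e_v&=\tfrac12(1-\norm v^2)\,v, &
e_u&=\omega Ju+\big(\tfrac12(1-\norm u^2)-\tfrac14\omega_0^2\big)u .
\end{align*}
Choose $\omega$ so that
\[
\hat\Gamma(x+e)=\Gamma(x)+\det(e_u,v)+\det(u,e_v)-\varepsilon e_t=0 .
\]
Since $\det(Ju,v)=-\inner uv=-1+O(h^2)$, this is possible, and
$\omega=\omega_0+O(h^2)$. Then $x+e\in X$,
$\norm{e_u}^2=\omega_0^2+O(h^3)$, and $e_v=O(h^2)$. Substitution shows that
$R(u,e_u)$ and $R(v,e_v)$ are $O(h^3)$.

At $x+e$, the three entries in the first row of \eqref{eq:model} are at most
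$(-2a+o(1))h^2$, and $-2a<P$ because $a>\frac32K$. By \eqref{eq:qhat} with
$T'=-1+o(1)$, the last entry equals $(P+o(1))h^2$. The fourth equals
\[
\big(P-2b+\tfrac b2(1+T)^2+o(1)\big)h^2\le(P+o(1))h^2,
\]
where we used $\Lambda\varepsilon^2=b$. Since
$\norm e^2\le((1+T)^2+4\varepsilon^2+o(1))h^2$, the first inequality in
\eqref{eq:upper} follows. By \eqref{eq:par}, $KT-b-2\sigma>2\chi/\eta\ge4\chi$.
The coefficient of $h^2$ is thus at most $-a-2\chi+o(1)$, which proves the second
inequality.

In particular, $x$ does not minimize $\Phi$, and $\M(y;x)\le-ah^2$ by
\eqref{eq:gap}.

\textbf{Claim 3: The step reverses $t$ and moves $v$ little.}
Since $\M(y;x)\le0$ and $d_z\le0$, the second entry of \eqref{eq:model} gives
$|t+d_t|\le h$. Write $t+d_t=(\beta-1)h$ with $\beta\in[0,2]$. By \eqref{eq:qhat}
and $|d_t|\le2h$,
\begin{align*}
\hat q_-(y)&=\big(P+(KT-b)\beta+o(1)\big)h^2,\\
\tfrac{\sigma-\lambda_0}{2}d_t^2&\ge
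\big(\tfrac\sigma2(1+T)^2-2\sigma\beta-2\lambda_0\big)h^2 .
\end{align*}
The left-hand side of \eqref{eq:gap} is at least
$\hat q_-(y)+\frac\Lambda2\norm{d_v}^2+\frac{\sigma-\lambda_0}2d_t^2$. Comparison
with \eqref{eq:upper} gives
\[
(KT-b-2\sigma)\,\beta+\frac b2\,\frac{\norm{d_v}^2}{\varepsilon^2h^2}\le2\chi+o(1).
\]
Both terms on the left are nonnegative. The two strict inequalities in
\eqref{eq:par} now imply, for a constant $\gamma_0<\frac12$, that
\begin{equation}\label{eq:flip}
\beta<\eta,\qquad \norm{d_v}\le\gamma_0\varepsilon h,\qquad
h\le-d_t=(1+T-\beta)h\le2h .
\end{equation}

\textbf{Claim 4: The step passes the descent test and stays in $\Omega$.}
From $\M(y;x)\le0$ and Claim 1 we get $R(u,d_u)=O(h^2)$ and
$\hat\Gamma(y)=O(h^2)$. Hence
\[
\inner u{d_u}=O(h^2),\qquad \det(d_u,v)=\varepsilon d_t-\det(u,d_v)+O(h^2).
\]
By \eqref{eq:angle}, $\det(d_u,v)=\det(d_u,u)+O(h^2)$. Consequently,
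\[
\norm{d_u}\le\varepsilon|d_t|+\norm{d_v}+O(h^2)\le\tfrac52\varepsilon h .
\]
As $\varepsilon\le\frac12$, we obtain
$\norm d^2\le(4+\frac{25}{16}+\frac1{16}+o(1))h^2\le6h^2$. This completes (i).
Lemma~\ref{lem:modulus} and \eqref{eq:par} give
\[
H(y;x)\le\M(y;x)+3Lh^2\le-3h^2\le-\tfrac12\norm d^2 .
\]
In particular, $c(y)<0$. Moreover, $0<z+d_z<z$, $|t+d_t|>(1-\eta)h$ and
$\inner{u+d_u}{v+d_v}>0$. So $y\in\Omega$, and (ii) holds.

Finally, let $\Delta_u$ and $\Delta_v$ be the two angles in (iii). Applying
\eqref{eq:angle} at $x$ and at $y$ gives
$\Delta_v-\Delta_u=\varepsilon d_t+O(h^2)$. Also
$|\Delta_v|\le\norm{d_v}+O(h^2)$. By \eqref{eq:flip},
\[
\Delta_u+\Delta_v=2\Delta_v-\varepsilon d_t+O(h^2)\ge(1-2\gamma_0)\varepsilon h+O(h^2),
\]
which proves (iii).
\end{proof}

We say that a run on instance \eqref{eq:family} \emph{circles} if:
\begin{enumerate}[label=(C\arabic*),itemsep=1pt,leftmargin=1.4cm]
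\item all its iterates are strictly feasible and all its steps are serious;
\item $\norm{x^{k+1}-x^k}\asymp k^{-p/(2p-1)}$;
\item its set of cluster points is the circle $S$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $0\le\lambda<\kappa<1$, $\mu^0\ge\kappa$ and $\rho\ge0$, and let $p\ge1$ be
either $1$ or even.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every $\bar\mu>2(\mu^0-\sqrt{\lambda\mu^0})$, there are an instance
\eqref{eq:family} with modulus $\bar\mu$ and a nonempty open set of starting
points, from each of which some run circles. If $\bar\mu>2\mu^0$, they can be
chosen so that the exact run circles.
\item There are an instance \eqref{eq:family}, with no restriction on its
modulus, and a nonempty open set of starting points from which the exact run
circles and, if $\lambda>0$, so does every bundle run.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:par} and consider any sequence of $(\sigma,\lambda_0)$-steps
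that starts in $\Omega$. By Lemma~\ref{lem:step}(ii), it stays in $\Omega$ and
every step satisfies \eqref{eq:test}. By Lemma~\ref{lem:step}(i),
$z_k-z_{k+1}\asymp z_k^{2p}$. Thus $z_k\to0$ and
$z_{k+1}^{1-2p}-z_k^{1-2p}\asymp1$. It follows that
$h_k=z_k^p\asymp k^{-p/(2p-1)}$, which gives (C2) and $\sum_kh_k=\infty$.

Choose real polar angles of $u^k$ and $v^k$ whose increments are the angles in
Lemma~\ref{lem:step}(iii). Their sum tends to $+\infty$, while their difference
stays bounded by \eqref{eq:angle}. The polar angle of $u^k$ therefore tends to
$+\infty$, with increments tending to zero. Every unit vector is thus a cluster
point of $\{u^k\}_k$. Since $z_k$, $t_k$, $\norm{u^k}-1$ and $u^k-v^k$ tend to
zero, (C3) follows.

For (i), let $\lambda_0=0$. Take $\sigma=\mu^0$ if $\bar\mu>2\mu^0$, and
$\sigma=\mu^0-\sqrt{\lambda\mu^0}$ otherwise. Choose $K\in(2\sigma,\bar\mu)$.
Next choose $\eta$ and $b$ so small that $(1-\eta)K>b+2\sigma$ and
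$K+p^2b\le\bar\mu$. Since $\chi=\sigma\varepsilon^2$, conditions \eqref{eq:par}
hold for small $\varepsilon$ and large $a$. The model has modulus $\bar\mu$ by
Lemma~\ref{lem:modulus}. By Lemma~\ref{lem:sigma}, the sequence of exact
minimizers with parameter $\sigma$ is a run with $\mu^k\equiv\mu^0$.

For (ii), let $(\sigma,\lambda_0)=(\mu^0,\lambda)$ and
$\varepsilon=\eta=\frac12$. Choose $b$, $K$ and $a$ large, in this order, and
apply Remark~\ref{rem:bundle}. The inner solver terminates at every iteration,
because by Lemma~\ref{lem:step} no point of $\Omega$ solves its own subproblem.
\end{proof}

\subsection{A Particular Instance}

\begin{corollary}\label{cor:qcqp}
Let the parameters of the algorithm satisfy $\mu^0\le2$ and $\lambda\le0.1$. On
problem \eqref{eq:qcqp}, there is a nonempty open set of starting points from
which the exact run and, if $\lambda>0$, every bundle run circle, with steps of
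order $1/k$.
\end{corollary}
\begin{proof}
Problem \eqref{eq:qcqp} is instance \eqref{eq:family} with $p=1$,
$\varepsilon=0.1$, $b=2$, $K=10$ and $a=40$. Take $\eta=\frac14$ and
$(\sigma,\lambda_0)=(\mu^0,\lambda)$. Then $\chi\le0.12$ and $L=12$, so
\eqref{eq:par} follows from $2>1.92$, $0.375>0.24$ and $40\ge39$. The proof of
Theorem~\ref{thm:main}(ii) now applies.
\end{proof}

This covers the values $(\kappa,\lambda,\mu^0)=(0.3,0.1,2)$ and $(0.3,0.1,0.3)$
used in \cite[\S8]{SOR}.

\begin{remark}
Problem \eqref{eq:qcqp} has strictly feasible points, and the points of $S$ are
KKT points. It also satisfies a Lipschitz error bound: for $x\in X$ near $S$, the
distance to the feasible set is at most $C[c(x)]_+$. To see this, first replace
$z$ by $\max\{z,|t|\}$, which moves $x$ by at most $[c(x)]_+$. The remaining
constraints then ask that $(\norm u^2,\norm v^2,\det(u,v))$ belong to a nonempty
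box at distance $O([c(x)]_+)$. This map of $(u,v)$ is a submersion at the points
of $S$, which gives the bound. Thus Slater's condition, KKT multipliers and an
error bound together do not ensure convergence.
\end{remark}

\begin{remark}
Bundle methods commonly accept a step that achieves a fixed fraction of the
predicted decrease \cite{SS05}. Such a test does not remove the phenomenon. By
Lemmas~\ref{lem:modulus} and \ref{lem:step}(i), our steps satisfy
$H(y;x)\le(1-3L/a)\M(y;x)$, and $a$ may be taken arbitrarily large. A test that
does remove it is given in Corollary~\ref{cor:safe}.
\end{remark}

\section{Finite Length Below the Threshold}\label{sec:finite}

We now show that the bound in Theorem~\ref{thm:main}(i) cannot be lowered. The
tool is a \L ojasiewicz inequality weighted by the multiplier of the objective.
Its proof uses the classical curve selection argument; see \cite{BDL07} for the
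unweighted inequality for nonsmooth subanalytic functions. The idea of applying
such an inequality to the subproblem, rather than to the original functions,
comes from \cite{BP16}.

\begin{lemma}\label{lem:loj}
Consider a subanalytic instance. Let $B$ be the intersection of $X$ with a closed
ball, and let $\mu>0$ and $\bar f\in\R$. There are $\theta\in(\frac12,1)$ and
$\bar s>0$ with the following property. Let $x\in B$ with
$s:=f(x)-\bar f\in(0,\bar s)$, and let $\xi\in\Xi(x)$ and $\alpha\in[0,1]$. Let
$y=x+d$ minimize
\[
\alpha\hat f(\cdot;x,\xi)+(1-\alpha)\hat c(\cdot;x,\xi)+\tfrac\mu2\norm{\cdot-x}^2
\]
over $X$, and suppose that $m\ge0$ satisfies
\[
\alpha\big(\hat f(y;x,\xi)-f(x)+m\big)=(1-\alpha)\big(\hat c(y;x,\xi)+m\big)=0 .
\]
Then
\begin{equation}\label{eq:loj}
\alpha s^\theta\le\norm d+m/\sqrt s .
\end{equation}
The same statement holds with $f$ and $c$ exchanged.
\end{lemma}

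\begin{proof}
The subgradients of all components are bounded on $B$, so the tuples
$(x,\xi,\alpha,y,m)$ under consideration form a bounded set. This set is
definable, since both \eqref{eq:wc} and minimality of a convex function can be
tested on a ball. For $s>0$, let $\varrho(s)$ be the smaller of $1$ and the
infimum of $(\norm d+m/\sqrt s)/\alpha$ over the tuples with $\alpha>0$ and
$f(x)=\bar f+s$. The function $\varrho$ is definable. If its expansion at $0$ has
leading exponent less than $1$, the lemma follows.

Otherwise $\varrho(s)<Cs$ for small $s$. A definable selection then gives a curve
of tuples, parametrized by $s$, along which
\begin{equation}\label{eq:curve}
\alpha>0,\qquad \norm d\le C\alpha s,\qquad m\le C\alpha s^{3/2}.
\end{equation}
After shrinking the interval, we may assume that all functions of $s$ below are
differentiable, and that either $\alpha\equiv1$ or $\alpha<1$ throughout. Put
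$\phi(s)=\hat f(y(s);x(s),\xi(s))$ and $\psi(s)=\hat c(y(s);x(s),\xi(s))$. Then
$\phi=\bar f+s-m$, and $\psi=-m$ if $\alpha<1$. In both cases,
\begin{equation}\label{eq:der}
\alpha\phi'+(1-\alpha)\psi'=\alpha-m' .
\end{equation}

Fix $s$ and let $r\uparrow s$. Consider a weakly concave component $g$, its entry
$\zeta(\cdot)$ in $\xi(\cdot)$, and the linearizations
$l_r=g(x(r))+\inner{\zeta(r)}{\cdot-x(r)}$. Inequality \eqref{eq:wc}, applied
along the curve on both sides of $s$, gives $(g\circ x)'=\inner\zeta{x'}$.
Therefore
\[
l_r(y(r))-l_s(y(r))=\inner{\zeta(r)-\zeta(s)}{d(r)}+o(s-r).
\]
Sums of maxima are Lipschitz in their entries. Writing
\[
\mathcal L=\alpha(s)\hat f(\cdot;x(s),\xi(s))+(1-\alpha(s))\hat c(\cdot;x(s),\xi(s)),
\]
we thus obtain
\[
\alpha(s)\phi(r)+(1-\alpha(s))\psi(r)\ge
\mathcal L(y(r))-C\norm{\xi'(s)}\,\norm{d(s)}(s-r)+o(s-r).
\]
Optimality of $y(s)$ gives
$\mathcal L(y(r))\ge\mathcal L(y(s))-\mu\inner{d(s)}{y(r)-y(s)}$. Combining the
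last two inequalities and letting $r\uparrow s$ yields
\[
\alpha\phi'+(1-\alpha)\psi'\le C\norm d\,(\norm{\xi'}+\norm{y'}).
\]
Now \eqref{eq:curve}, \eqref{eq:der} and $|m'|\le Cm/s$ imply
\[
\alpha\le C\alpha\big(\sqrt s+s\norm{\xi'}+s\norm{y'}\big).
\]
The expression in parentheses tends to zero because $\xi$ and $y$ are bounded and
definable. This contradicts $\alpha>0$. The argument used only the structure that
$f$ and $c$ share, so it also proves the last assertion.
\end{proof}

\begin{theorem}\label{thm:finite}
Consider a bounded run with final prox-parameter $\mu$ on a subanalytic instance
of \eqref{pb} with modulus $\bar\mu$. The run has finite length, and hence
converges, under any one of the following conditions:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\bar\mu<2(\mu-\sqrt{\lambda\mu})$;
\item no iterate is feasible;
\item for every cluster point $\bar x$ and every $\xi\in\Xi(\bar x)$, there is
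$y\in X$ with $\hat c(y;\bar x,\xi)<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:test}, feasibility persists once it is reached. After discarding
finitely many iterations, we may assume that all steps are serious, that
$\mu^k=\mu$, and that the iterates are either all feasible or all infeasible. Set
$s_k=f(x^k)-\lim_jf(x^j)$ in the first case and $s_k=c(x^k)-\lim_jc(x^j)$ in the
second. These limits exist by \eqref{eq:test} and boundedness. Let
\[
D_k=x^{k+1}-x^k\ne0,\qquad r_k=H(x^k;x^k)-H(x^{k+1};x^k).
\]
Then
\begin{equation}\label{eq:r}
\tfrac{\kappa-\lambda}2\norm{D_k}^2\le r_k\le s_k-s_{k+1},\qquad s_k\downarrow0 .
\end{equation}
We may also assume that $s_0\le1/e$ and that $s_0$ is small enough for
Lemma~\ref{lem:loj}. Comparison with an integral gives
\begin{equation}\label{eq:int}
\sum_kr_k\,s_k^{-\gamma}\log(1/s_k)<\infty\quad\text{for every }\gamma\in[0,1).
\end{equation}
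In particular, the length is finite if $r_k\ge s_k^{2\gamma}/C$ for some
$\gamma\in[0,1)$ and all large $k$, because then
$\norm{D_k}\le C\sqrt{r_k}\le Cr_ks_k^{-\gamma}$.

Let $\xi^k\in A(x^k)$ attain the minimum in $\M(x^{k+1};x^k)$. Abbreviate the
corresponding convex functions by $\hat f_k$, $\hat c_k$ and $\M_k$. Let
$x^k+d_k$ minimize $\Phi_k=\M_k+\frac\mu2\norm{\cdot-x^k}^2$ over $X$, and put
$m_k=H(x^k;x^k)-\M_k(x^k+d_k)$. By \eqref{eq:sub},
\[
\Phi_k(x^{k+1})\le\min_X\Phi_k+\tfrac\lambda2\norm{D_k}^2 .
\]
Strong convexity gives $\mu\norm{D_k-d_k}^2\le\lambda\norm{D_k}^2$ and
$m_k\ge\mu\norm{d_k}^2$. Using \eqref{eq:modulus} as well, we obtain
\begin{gather}
(1-\sqrt{\lambda/\mu})\norm{D_k}\le\norm{d_k}\le2\norm{D_k},\label{eq:dD}\\
r_k\ge m_k-\tfrac\mu2\norm{d_k}^2+\tfrac{\mu-\lambda-\bar\mu}{2}\norm{D_k}^2 .
\label{eq:rm}
\end{gather}
From \eqref{eq:r} and \eqref{eq:rm},
\begin{equation}\label{eq:mr}
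\mu\norm{d_k}^2\le m_k\le2r_k+\bar\mu\norm{D_k}^2\le Cr_k .
\end{equation}

\textbf{Claim 1: The length is finite under (b).}
Let $x^k+\hat d$ minimize $\hat c_k+\frac\mu2\norm{\cdot-x^k}^2$ over $X$, and put
\[
\hat m=c(x^k)-\hat c_k(x^k+\hat d)\ge\mu\norm{\hat d}^2 .
\]
Lemma~\ref{lem:loj}, with $f$ and $c$ exchanged and $\alpha=1$, gives
$s_k^\theta\le\sqrt{\hat m/\mu}+\hat m/\sqrt{s_k}$. Hence
$\hat m\ge s_k^{2\theta}/C$ and $\hat d\neq0$.

Let $G>0$ be a common Lipschitz constant of all the functions $\hat f_k$ and
$\hat c_k$ on a ball containing all the points involved. Then
$\hat m\le G\norm{\hat d}$. Put $t=\min\{1,s_k/(2G\norm{\hat d})\}$ and
$y=x^k+t\hat d\in X$. Since $c(x^k)\ge s_k$,
\[
\hat f_k(y)-\tau_f(x^k)\le s_k/2\le c(x^k)-t\hat m,\qquad
\hat c_k(y)\le c(x^k)-t\hat m .
\]
Thus $c(x^k)-m_k\le\min_X\Phi_k\le\Phi_k(y)\le c(x^k)-t\hat m/2$. Using
$\hat m/\norm{\hat d}\ge\sqrt{\mu\hat m}$, we get
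\[
m_k\ge\tfrac12\min\Big\{\hat m,\ \frac{s_k\sqrt{\mu\hat m}}{2G}\Big\}
\ge s_k^{1+\theta}/C .
\]
By \eqref{eq:mr}, the criterion after \eqref{eq:int} applies with
$\gamma=(1+\theta)/2$.

\medskip
From now on the iterates are feasible. The optimality conditions for $d_k$
provide $\alpha_k\in[0,1]$ such that $(x^k,\xi^k,\alpha_k,x^k+d_k,m_k)$ satisfies
the hypotheses of Lemma~\ref{lem:loj}. They also give, for all $y\in X$,
\begin{equation}\label{eq:vi}
\alpha_k\big(\hat f_k(y)-f(x^k)\big)+(1-\alpha_k)\hat c_k(y)\ge
-m_k-\mu\inner{d_k}{y-x^k-d_k}.
\end{equation}

\textbf{Claim 2: The length is finite under (c).}
Suppose that $\alpha_k\to0$ along a subsequence. The Clarke subdifferential is
locally bounded and has a closed graph, so we may assume that $x^k\to\bar x$ and
$\xi^k\to\xi\in\Xi(\bar x)$ along it. By \eqref{eq:mr}, $m_k\to0$ and $d_k\to0$.
Then \eqref{eq:vi} gives $\hat c(\cdot;\bar x,\xi)\ge0$ on $X$, contrary to (c).
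So $\liminf_k\alpha_k>0$. Now \eqref{eq:loj}, \eqref{eq:mr} and $r_k\le s_k$
yield $s_k^\theta\le C\sqrt{r_k}$ for large $k$, and the criterion applies again.

\textbf{Claim 3: The length is finite under (a).}
Let $\nu=\mu-\sqrt{\lambda\mu}-\bar\mu/2>0$. For $k\ge1$, put
$w_k=\min\{r_{k-1},2r_k\}$. Since $r_{k-1}=-H(x^k;x^{k-1})\le-c(x^k)$, inequality
\eqref{eq:vi} at $y=x^k$ gives $m_k\ge(1-\alpha_k)w_k+\mu\norm{d_k}^2$. Inserting
this in \eqref{eq:rm} and using \eqref{eq:dD}, we find
\[
r_k\ge(1-\alpha_k)w_k+\nu\norm{D_k}^2 .
\]
By \eqref{eq:loj}, \eqref{eq:dD} and \eqref{eq:mr},
$\alpha_k\le2s_k^{-\theta}\norm{D_k}+Cs_k^{-2\theta}r_k$. Young's inequality and
$w_k\le2r_k$ give
$\alpha_kw_k\le\frac\nu2\norm{D_k}^2+C_0s_k^{-2\theta}r_k^2$ for a constant
$C_0\ge1$. With $E_k=C_0s_k^{-2\theta}r_k$, we arrive at
\begin{equation}\label{eq:key}
w_k+\tfrac\nu2\norm{D_k}^2\le(1+E_k)r_k .
\end{equation}

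Put $g_k=\log(r_k/r_{k-1})$. We show that
\begin{equation}\label{eq:gplus}
\sum_ks_k^\theta[g_k]_+<\infty .
\end{equation}
If $E_k<1$, then \eqref{eq:key} forces $w_k=r_{k-1}\le(1+E_k)r_k$, so
$[-g_k]_+\le E_k$. If $E_k\ge1$, then $r_k\ge s_k^{2\theta}/C_0$. As
$r_{k-1}\le1$, this gives $[-g_k]_+\le\log C_0+2\log(1/s_k)$. In both cases
$[-g_k]_+\le CE_k\log(1/s_k)$, and \eqref{eq:int} shows that
$\sum_ks_k^\theta[-g_k]_+<\infty$. On the other hand, summation by parts and
$\log r_k\le0$ give
\[
\sum_{k=1}^Ns_k^\theta g_k=
\sum_{k=1}^{N-1}(s_k^\theta-s_{k+1}^\theta)\log r_k+s_N^\theta\log r_N-s_1^\theta\log r_0
\le-s_1^\theta\log r_0 .
\]
These two bounds prove \eqref{eq:gplus}.

Finally, $r_k-w_k\le[r_k-r_{k-1}]_+\le r_k[g_k]_+$. So \eqref{eq:key} gives
$\frac\nu2\norm{D_k}^2\le r_k(E_k+[g_k]_+)$, and hence
\[
\sqrt{2\nu}\,\norm{D_k}\le s_k^{-\theta}r_k+s_k^\theta\big(E_k+[g_k]_+\big)
=(1+C_0)s_k^{-\theta}r_k+s_k^\theta[g_k]_+ .
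\]
The right-hand side is summable by \eqref{eq:int} and \eqref{eq:gplus}.
\end{proof}

When $c$ is a maximum of smooth functions with smooth components, condition (c)
at a feasible point is the Mangasarian--Fromovitz condition relative to $X$. For
instance \eqref{eq:family} it fails on $S$, where $\hat q_\pm\equiv0$.
Theorem~\ref{thm:finite} shows that every bounded nonconvergent run on
subanalytic data must share three features of ours. Its iterates are eventually
feasible, (c) fails at some cluster point, and its modulus is not below the
threshold.

\section{Consequences for the Algorithm}\label{sec:cons}

\begin{corollary}\label{cor:iff}
Fix $0\le\lambda<\kappa<1$, $\mu\ge\kappa$, $\rho\ge0$ and $\bar\mu\ge0$.
Consider the bounded runs with final prox-parameter $\mu$ on subanalytic
instances of \eqref{pb} with modulus $\bar\mu$. All of them have finite length
if, and only if,
\[
\bar\mu<2\big(\mu-\sqrt{\lambda\mu}\big).
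\]
If the reverse strict inequality holds, one of them, on a quadratic instance,
does not converge.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:finite}(a) with Proposition~\ref{prop:plane} and
Theorem~\ref{thm:main}(i), taking $\mu^0=\mu$ and $p=1$.
\end{proof}

The threshold also governs the stopping test. For a given run, let $N(\tol)$ be
the first index $k$ with $\norm{y^k-x^k}\le\tol$.

\begin{corollary}\label{cor:count}
The following hold as $\tol\downarrow0$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Every bounded run has $N(\tol)=o(\tol^{-2})$. Under the hypotheses of
Theorem~\ref{thm:finite}, $N(\tol)=o(\tol^{-1})$.
\item If $\bar\mu>2(\mu^0-\sqrt{\lambda\mu^0})$, then for every even $p\ge2$
there are a polynomial instance in $\R^6$ with modulus $\bar\mu$ and a bounded
run on it with $N(\tol)\asymp\tol^{-2+1/p}$. The run can be taken exact if
$\bar\mu>2\mu^0$.
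\end{enumerate}
\end{corollary}
\begin{proof}
If $\sum_k\norm{y^k-x^k}^q<\infty$, dominated convergence gives
\[
N(\tol)\,\tol^q\le\sum_k\min\{\norm{y^k-x^k},\tol\}^q\to0 .
\]
The cases $q=2$ and $q=1$ prove (i). Item (ii) follows from
Theorem~\ref{thm:main}(i) and (C2).
\end{proof}

Neither the instance nor the starting point in (ii) depends on $\tol$. One
additional comparison rules out this behavior and still requires no knowledge of
$\bar\mu$.

\begin{corollary}\label{cor:safe}
Modify the algorithm so that a serious step requires both \eqref{eq:test} and
\begin{equation}\label{eq:safe}
H(y^k;x^k)\le\M(y^k;x^k)+\tfrac{\mu^k-\kappa}{2}\norm{y^k-x^k}^2 .
\end{equation}
Then every bounded run on a subanalytic instance of \eqref{pb} has finitely many
null steps and finite length.
\end{corollary}
\begin{proof}
Both tests hold once $\mu^k\ge\bar\mu+\kappa$. So there are finitely many null
steps, and a tail of the run is a run of the original algorithm with a constant
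prox-parameter $\mu$. The proof of Theorem~\ref{thm:finite} uses
\eqref{eq:modulus} only for $(y,x)=(x^{k+1},x^k)$. By \eqref{eq:safe}, it applies
with $\bar\mu$ replaced by $\mu-\kappa$. Condition (a) then holds, because
$\mu-\kappa<\mu-\lambda\le2(\mu-\sqrt{\lambda\mu})$.
\end{proof}

\section{Conclusions}\label{sec:conc}

The cluster-point guarantee of \cite{SOR} cannot be strengthened to convergence
of the iterates, even for a linear objective, quadratic constraints and exactly
solved subproblems. The cause is that the descent test does not detect an
unstable prox-parameter while the constraint has enough slack. For the
sum-of-maxima model on subanalytic data, finite length of all bounded runs is
guaranteed exactly when $\bar\mu<2(\mu-\sqrt{\lambda\mu})$. The additional test
\eqref{eq:safe} secures it without knowing $\bar\mu$. We have not determined
whether the iterates can fail to converge at equality, where we only show that
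their length can be infinite. We also do not know the smallest dimension of a
nonconvergent quadratic example.

\end{document}
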